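\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Faster-than-Root-$n$ Barycenter Estimation and Oracle Diagnostics for Smooth, Positively Dependent Autoregressive Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
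\maketitle

\begin{abstract}
Existing estimators for the autoregressive transport map model converge at the root-$n$ rate, and their error enters the null distribution of residual diagnostics. We show that this rate is not optimal. Consider the first-order model with fully observed distributions, a positive coefficient, and transport maps that are uniformly bi-Lipschitz with second derivatives bounded in $L^2$. If no interior point is almost surely fixed by the innovation, a closed-form estimator recovers both the Wasserstein barycenter and the coefficient with error $o_p(n^{-1/2})$. The innovation law is otherwise arbitrary and unknown, and the convergence is uniform over compact classes of models. When the transport maps are observed, the same holds for a nonzero coefficient of either sign. In both settings, portmanteau tests and other Lipschitz residual statistics behave as if the innovations were observed. We also disprove the covariance identity on which the sample-splitting test of \citet{dai} rests.
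\end{abstract}

\section{Introduction}

Many time series have a probability distribution as their observation at each date. Annual distributions of temperature and of age at death are typical examples. Distributions cannot be added or rescaled as vectors can, so autoregressive models for them have been built from optimal transport. \citet{zhang} and \citet{chen} work in a tangent space of the Wasserstein space. The autoregressive transport map (ATM) model of \citet{zhu} is intrinsic. With a positive coefficient, it moves the current distribution part of the way to the barycenter and then applies a random monotone distortion.

The theory of this model has so far been a root-$n$ theory. \citet{zhu} proved that rate for the coefficient. \citet{ghodrati} obtained it for an extended model with twice differentiable, uniformly bi-Lipschitz maps. \citet{bulte} obtained it for the sample barycenter in a Hadamard space version, under an entropy condition. \citet{dai} proved asymptotic normality of the least squares estimator and introduced residual portmanteau tests.

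The main obstacle met by \citet{dai} is the estimation effect: an error of order $n^{-1/2}$ in the parameter changes the limit law of the residual autocorrelations. They offer two remedies. One estimates a correction that involves derivatives of the maps. The other is the half-sample device of \citet{durbin} and \citet{davis}, which requires a covariance identity that they could only check numerically. A condition of the same kind is needed by \citet{tao}. Both remedies take the maps, and hence the barycenter, as known.

We show that the estimation effect can be removed by estimating the parameters more accurately. All results concern the first-order model with fully observed distributions. There are three contributions.

(a) Suppose that the coefficient is positive, the maps are uniformly smooth, and no interior point is almost surely fixed by the innovation. We estimate the barycenter and the coefficient with error $o_p(n^{-1/2})$ (Theorem~\ref{thm:main}). The sample barycenter therefore has asymptotic efficiency zero. This cannot happen for the mean of a linear autoregression with unknown innovation law, in any dimension. If the maps are observed and uniformly smooth, the result holds for every nonzero coefficient and every nondegenerate innovation law. If they are observed and the innovations have finite rank, the coefficient is eventually recovered exactly, with no smoothness assumption (Theorem~\ref{thm:rank}).

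(b) Under the same conditions, a large class of residual statistics differ by $o_p(1)$ from their versions based on the true innovations (Theorem~\ref{thm:oracle}). In particular, the uncorrected full-sample portmanteau statistic has a chi-square limit, even when the barycenter is estimated.

(c) The identity proposed by \citet{dai} is false in general. Moreover, with uniformly smooth maps and a nonzero coefficient, half-sample splitting fails for some residual statistic whenever the estimator has a nondegenerate root-$n$ martingale expansion (Proposition~\ref{pro:split}).

The construction of the estimator uses familiar ideas. It is a one-step generalized method of moments estimator \citep{hansen} with a growing number of independence restrictions \citep{newey} and a regularized weight \citep{carrasco}. Its criterion resembles that of \citet{gourieroux}. The new ingredient is Theorem~\ref{thm:info}, which says that these restrictions carry infinite information in every direction. That theorem is a nonlinear relative of the fact that a measure on an infinite-dimensional linear space has few admissible shifts \citep{feldman,bogachev}. Singularity of a related kind underlies the near-perfect classification of functional data in \citet{delaigle}. We do not, however, assume that the innovations are infinite-dimensional.

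Throughout, $\id$ is the identity map, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$, and $\|\cdot\|_p$ is the $L^p$ norm. The Sobolev space $W^{2,2}$ consists of the functions with two derivatives in $L^2$. The letter $C$ denotes a finite constant that may change from line to line. Proofs are in the Appendix.

\section{Background on transport maps}

Let $\cG$ be the set of increasing homeomorphisms of $[0,1]$. It is convex, and it is a separable topological group under composition and the uniform metric. We consider distributions whose quantile functions belong to $\cG$. If $\mu$ and $\nu$ have quantile functions $Q_\mu$ and $Q_\nu$, the optimal map from $\mu$ to $\nu$ is $Q_\nu\circ Q_\mu^{-1}$, and their $p$-Wasserstein distance is $\|Q_\mu-Q_\nu\|_p$. The barycenter of a random distribution with quantile function $Q$ has quantile function $\E Q$.

For $a\in[-1,1]$ and $T\in\cG$, the contraction of \citet{zhu} can be written as
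\[
a\odot T=(1-|a|)\,\id+|a|\,T^{s},\qquad s=\operatorname{sign}(a),
\]
where $T^{1}=T$, $T^{-1}$ is the inverse map, and $0\odot T=\id$. Smoothness will be expressed through the sets
\[
\cD_M=\{T\in\cG\cap W^{2,2}:\ M^{-1}\le T'\le M,\ \|T''\|_2\le M\}.
\]
They are convex and compact in the uniform metric. Derivatives of maps in $\cD_M$ are H\"older continuous with exponent $1/2$ and constant $M$. The inverse of such a map, and the composition of two of them, lie in $\cD_C$ with $C$ depending only on $M$.

\section{ATM model and estimation}

\subsection{Model and assumptions}

The ATM(1) model with coefficient $\alpha\in(-1,1)$ is
\begin{equation}\label{model}
T_i=\epsilon_i\circ A_{i-1},\qquad A_i=\alpha\odot T_i,
\end{equation}
where $\epsilon_i$ is independent of $\mathcal F_{i-1}=\sigma(T_j:j<i)$. We write
\[
B_i=A_i^{-1},\qquad \eta_i=\epsilon_i^{-1},\qquad e_i=\epsilon_i-\id,\qquad \beta=|\alpha|.
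\]

\begin{ass}\label{ass:noise}
The innovations $\epsilon_i$ are i.i.d.\ elements of $\cG$, with $\E\epsilon_i(x)=x$ for all $x$ and $\Prob(\epsilon_i=\id)<1$.
\end{ass}

Part (i) of the next proposition follows the argument of \citet{zhu} and \citet{wu}. Their contraction condition holds automatically here.

\begin{pro}\label{pro:stat}
Let Assumption~\ref{ass:noise} hold.

(i) Model \eqref{model} has a unique stationary solution. It is ergodic and takes values in $\cG$. If $T_i^*$ is a second solution driven by the same innovations for $i\geq1$, and $(T_0,T_0^*)$ is independent of these innovations, then $\E\|T_m-T_m^*\|_1\le\beta^m$.

(ii) Suppose that $\Lambda^{-1}\le\epsilon_i'\le\Lambda$ and that $\epsilon_i$ is bounded in $W^{2,2}$, almost surely. If $0<\alpha<1/\Lambda$, then $T_0\in\cD_M$ almost surely for some constant $M$. The same is true for any given $\alpha\in(-1,0)$ if $\Lambda$ is close enough to one.
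\end{pro}

From now on $\{T_i\}$ is the stationary solution. We consider two sampling designs.

\medskip\noindent
\emph{Design I (observed maps).} We observe $T_0,\dots,T_n$. This is the setting of \citet{dai}. It also covers the model in which $T_i$ is the transport between consecutive distributions.

\smallskip\noindent
\emph{Design II (unknown barycenter).} The coefficient is positive, and we observe the quantile functions $Q_i=T_i\circ Q_F$, $0\le i\le n$, where $Q_F\in\cG$ is unknown. Since $\E T_i=\id$ when $\alpha>0$, $Q_F$ is the quantile function of the barycenter.

\begin{ass}\label{ass:reg}
Almost surely $T_0\in\cD_M$. Moreover, $c\le|\alpha|\le1-c$ and $\Var\{\epsilon_i(x)\}\ge\underline v(x)$ for all $x$. Here $M<\infty$, $c>0$, and $\underline v\ge0$ is continuous. In Design I, $\underline v$ is not identically zero. In Design II, it is positive on $(0,1)$.
\end{ass}

The smoothness requirement is comparable to the one under which \citet{ghodrati} proved the root-$n$ rate. No density or rank condition is placed on the innovation law, and no smoothness on $Q_F$. For given $(M,c,\underline v)$, let $\Theta$ be the class of all pairs of a coefficient and an innovation law that satisfy both assumptions.

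\subsection{Estimation}

We start from pilot estimators. In Design I put $\widetilde T_i=T_i$. In Design II put $\widetilde T_i=Q_i\circ\bar Q^{-1}$, where $\bar Q=(n+1)^{-1}\sum_{i=0}^nQ_i$. Let
\[
\widetilde\alpha=\frac{\sum_{i=1}^n\langle\widetilde T_i-\id,\ \widetilde T_{i-1}-\widetilde T_{i-1}^{-1}\rangle}
{\sum_{i=1}^n\langle\widetilde T_{i-1}-\id,\ \widetilde T_{i-1}-\widetilde T_{i-1}^{-1}\rangle},
\qquad \tilde s=\operatorname{sign}(\widetilde\alpha).
\]
Corrections to the pilots are indexed by a Hilbert space $\Phi$ with norm $\|\phi\|_\Phi^2=\phi(1)^2+\|\phi''\|_2^2$. In Design II, $\Phi=\{\phi\in W^{2,2}:\phi(0)=0\}$. In Design I, $\Phi$ consists of the multiples of $\id$. In both cases $\|\phi\|_\infty\le\|\phi'\|_\infty\le2\|\phi\|_\Phi$.

We work with the inverses of the residual maps, because they are affine in the correction:
\begin{equation}\label{eq:eta}
\eta_i(\phi)=\bigl\{\widetilde\alpha\odot\widetilde T_{i-1}+\phi-\phi(1)\,\widetilde T_{i-1}^{\tilde s}\bigr\}\circ\widetilde T_i^{-1},\qquad\phi\in\Phi.
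\end{equation}
We choose $\phi$ to make these maps appear independent of the past. Give the functional $\eta\mapsto\int_0^1\eta(y)^j\,\dd y$ the weight $j$, for $j\geq1$. List the nonconstant monomials in these functionals as $f_1,f_2,\dots$, in order of nondecreasing total weight. With $d=\lceil\log n\rceil$, let $F=(f_1,\dots,f_d)^\top$, $Z_i=F(\widetilde T_{i-1})$, $\bar Z=n^{-1}\sum_{i=1}^nZ_i$, and
\[
\Gamma_n(\phi)=\frac1n\sum_{i=1}^nF\{\eta_i(\phi)\}\otimes(Z_i-\bar Z)\in\mathbb R^{d^2}.
\]
Let $\widehat G:\Phi\to\mathbb R^{d^2}$ be the derivative of $\Gamma_n$ at zero, with adjoint $\widehat G^*$. Let $\widehat S$ be the Kronecker product of the sample covariance matrices of $F\{\eta_i(0)\}$ and of $Z_i$, and put $\widehat W=(\widehat S+d^{-1}I)^{-1}$. Our estimators are
\begin{gather*}
\widehat\phi=-(I+\widehat G^*\widehat W\widehat G)^{-1}\widehat G^*\widehat W\,\Gamma_n(0),\\
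\widehat\alpha=\widetilde\alpha-\tilde s\,\widehat\phi(1),\qquad
\widehat Q=\frac{(1-\widetilde\alpha)\bar Q+\widehat\phi\circ\bar Q}{1-\widehat\alpha}\quad\text{(Design II)}.
\end{gather*}
They use neither derivatives of the data nor knowledge of $(M,c,\underline v)$. With probability tending to one they are well defined, and $\widehat Q$ and all the maps $\eta_i(\widehat\phi)$ belong to $\cG$. On the complementary event they may be defined arbitrarily.

With $s=\operatorname{sign}(\alpha)$, the population counterparts are, for any $d\geq1$,
\begin{align*}
G_d\phi&=\E\Bigl(DF(\eta_1)\bigl[\{\phi-\phi(1)T_0^s\}\circ T_1^{-1}\bigr]\otimes\{F(T_0)-\E F(T_0)\}\Bigr),\\
S_d&=\Cov\{F(\eta_1)\}\otimes\Cov\{F(T_0)\},\qquad W_d=(S_d+d^{-1}I)^{-1}.
\end{align*}
Here $DF(\eta)[\cdot]$ is the directional derivative. The operator $\cI_d=G_d^*W_dG_d$ measures the information in the first $d^2$ restrictions.

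\begin{thm}\label{thm:info}
In either design, under Assumptions~\ref{ass:noise} and~\ref{ass:reg}, $\langle\phi,\cI_d\phi\rangle_\Phi$ increases to infinity as $d\to\infty$ for every nonzero $\phi\in\Phi$.
\end{thm}

The idea of the proof is as follows. Changing the parameter deforms $\eta_i$ along a vector field that is a function of $T_{i-1}$. Finite information would make this field a direction along which the innovation law is differentiable. But the field is itself built from earlier innovations. A comparison of volumes, combined with stationarity, shows that the space of such directions would then be locally finite-dimensional. That possibility is incompatible with two consecutive steps of the recursion.

\begin{thm}\label{thm:main}
Let $\Theta$ be the class defined by Assumptions~\ref{ass:noise} and~\ref{ass:reg}, and let $\delta>0$. In Design I,
\[
\sup_{\Theta}\ \Prob\bigl(\sqrt n\,|\widehat\alpha-\alpha|>\delta\bigr)\to0 .
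\]
In Design II,
\[
\sup_{\Theta}\ \sup_{Q_F\in\cG}\ \Prob\Bigl(\sqrt n\,\bigl\{|\widehat\alpha-\alpha|+\|\widehat Q-Q_F\|_\infty\bigr\}>\delta\Bigr)\to0 .
\]
\end{thm}

Thus in Design II the barycenter is estimated with error $o_p(n^{-1/2})$ in every Wasserstein distance. Because the convergence is uniform, this is a statement about the minimax rate over $\Theta$, and not superefficiency at exceptional points. By comparison, $\sqrt n\{\bar Q(u)-Q_F(u)\}$ has a nondegenerate normal limit for each $u\in(0,1)$, by the martingale central limit theorem.

\begin{rem}
In a linear autoregression, reweight the innovation law by a factor $1+O(n^{-1/2})$ so that its mean moves by order $n^{-1/2}$. The result is a contiguous linear autoregression with a different mean, so the root-$n$ rate cannot be uniformly improved. In the ATM model the new innovation mean is composed with the contraction, and it cannot be absorbed into the barycenter. The gain therefore depends on the compositional form of \eqref{model} and on the independence of the innovations.
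\end{rem}

\begin{rem}
Some regularity is necessary. The class of nondecreasing maps used by \citet{dai} allows $\epsilon_i(x)=\mathbb I\{x\ge\xi_i\}$ with $\xi_i$ uniform. For $\alpha>0$, $T_i$ is then a unit step whose location is kept with probability $\alpha$ and is otherwise redrawn uniformly. This is a Bernoulli experiment, in which the root-$n$ rate is optimal. Also, at $\alpha=0$ the model says only that the data are i.i.d., and the reweighting argument applies to the barycenter.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} gives no explicit rate beyond $o_p(n^{-1/2})$, and we make no claim about the size of the gain in small samples. We do not treat a negative coefficient with an unknown barycenter, or distributions observed through finite samples.
\end{rem}

\subsection{Innovations of finite rank}

Two of the three innovation families simulated by \citet{dai} have derivatives that are not bounded away from zero, so Assumption~\ref{ass:reg} excludes them. All three have finite rank, and for such laws a stronger conclusion holds in Design I. For $a\in[-1,1]$, let
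\[
r_n(a)=\dim\operatorname{span}\bigl\{T_i\circ(a\odot T_{i-1})^{-1}-\id:\ 1\le i\le n\bigr\}.
\]

\begin{thm}\label{thm:rank}
Consider Design I with any $\alpha\in(-1,1)$. Let Assumption~\ref{ass:noise} hold, and suppose that $e_i$ lies almost surely in a fixed, unknown, finite-dimensional space. Then, almost surely, $\alpha$ is the unique minimizer of $r_n$ for all large $n$.
\end{thm}

In this case the residuals eventually coincide with the innovations.

\section{Diagnostic Tests}

\subsection{Residuals and portmanteau test}

In either design, define the residual maps by $\widehat\epsilon_i=\eta_i(\widehat\phi)^{-1}$, and put $\widehat e_i=\widehat\epsilon_i-\id$. These are the usual residuals of \eqref{model}, evaluated at our estimates. Call a sequence of statistics $\Psi_n$ on $\cG^n$, with values in a normed space, \emph{stable} if
\[
\|\Psi_n(x_1,\dots,x_n)-\Psi_n(y_1,\dots,y_n)\|\le C\sqrt n\,\max_i\|x_i-y_i\|_\infty .
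\]
Examples are $\sqrt n$ times the lagged sample covariances of any bounded Lipschitz features with values in a Hilbert space. Square-summable combinations of these over all lags are also stable. The class therefore includes the square roots of Gaussian kernel independence statistics and of their generalized spectral versions.

\begin{thm}\label{thm:oracle}
In either design, under Assumptions~\ref{ass:noise} and~\ref{ass:reg},
\[
\sqrt n\max_{1\le i\le n}\|\widehat\epsilon_i-\epsilon_i\|_\infty\to_p0
\quad\text{and}\quad
\Psi_n(\widehat\epsilon_1,\dots,\widehat\epsilon_n)-\Psi_n(\epsilon_1,\dots,\epsilon_n)\to_p0
\]
for every stable $\Psi_n$, uniformly over $\Theta$ and $Q_F$. In particular, for each such model and each fixed $K\geq1$,
\[
\frac{\sum_{k=1}^K\bigl(\sum_{i=1}^{n-k}\langle\widehat e_i,\widehat e_{i+k}\rangle\bigr)^2}{\sum_{i=1}^{n-1}\langle\widehat e_i,\widehat e_{i+1}\rangle^2}\ \to_d\ \chi^2_K .
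\]
\end{thm}

No degree of freedom is lost, and no correction is estimated. Sample splitting, when it works, matches only the limit law of the oracle statistic. Here the two statistics agree in probability, so they also agree under every contiguous sequence of alternatives.

\subsection{Sample splitting}

Consider Design I and an estimator $\check\alpha_n$ such that
\begin{equation}\label{eq:lin}
\sqrt n(\check\alpha_n-\alpha)=\frac1{\sqrt n}\sum_{i=1}^nm_i+o_p(1),\qquad 0<\E m_1^2<\infty,
\end{equation}
where $m_i=m(T_{i-1},T_i)$ are martingale differences. The half-sample device computes all $n$ residuals from $\check\alpha_{\lfloor n/2\rfloor}$.

For $\alpha>0$, write $D_i=T_i-\id$. The least squares estimator has $m_i=\langle T_i-A_{i-1},D_{i-1}\rangle/\E\|D_0\|_2^2$. Put $\sigma_1^2=\E\|e_0\|_2^2$, $\sigma_2^4=\E\langle e_0,e_1\rangle^2$, and
\[
\mu_{11}=-\E\langle e_0,\ \epsilon_1'\cdot(D_0\circ B_0)\rangle,\qquad \mu_{21}=\E\{\langle e_0,e_1\rangle m_1\}.
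\]
By Theorem 4.2 of \citet{dai}, the half-sample residual autocorrelation at lag one has asymptotic variance
\begin{equation}\label{eq:splitvar}
\sigma_1^{-4}\{\sigma_2^4+2\mu_{11}(\mu_{21}+\mu_{11}\E m_1^2)\}.
\end{equation}
Their test is calibrated by the oracle value $\sigma_2^4/\sigma_1^4$. This relies on their condition (12), whose first coordinate is $\mu_{21}=-\mu_{11}\E m_1^2$.\footnote{Their index of $m$ is one lower than ours. We pair $\langle e_0,e_1\rangle$ with the term that contains $\epsilon_1$, as the variance calculation requires. With the indices as printed, $\mu_{21}=0$, and the identity again fails in our example.}

To describe other residual statistics, fix $d$ and $w\in\mathbb R^{d^2}$, and let
\[
\Psi_n^w(a)=\frac1{\sqrt n}\sum_{i=1}^nw^\top\bigl[F\{(a\odot T_{i-1})\circ T_i^{-1}\}\otimes(Z_i-\bar Z)\bigr].
\]
The oracle statistic $\Psi_n^w(\alpha)$ has asymptotic variance $w^\top S_dw$.

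\begin{pro}\label{pro:split}
(i) There is a law on three smooth innovation maps for which $\mu_{21}\ne-\mu_{11}\E m_1^2$ for all small $\alpha>0$. For these models \eqref{eq:splitvar} exceeds $\sigma_2^4/\sigma_1^4$, so the half-sample test with one lag asymptotically over-rejects.

(ii) In Design I, let Assumptions~\ref{ass:noise} and~\ref{ass:reg} hold, and let $\check\alpha_n$ satisfy \eqref{eq:lin}. For every $b>0$ there are $d$ and $w$ such that $\Psi_n^w(\check\alpha_{\lfloor n/2\rfloor})$ is asymptotically normal with variance greater than $b\,w^\top S_dw$.
\end{pro}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:stat}}

(i) Extend the recursion to nondecreasing maps, using generalized inverses. Inversion is an isometry for the $L^1$ distance. Monotonicity and the mean condition give $\E|\epsilon_i(x)-\epsilon_i(y)|=|x-y|$. Hence each step multiplies the expected $L^1$ distance between two solutions by $\beta$. This proves the stated bound and uniqueness. It also shows that the backward iterates started at $\id$ converge almost surely in $L^1$. The limit is a stationary solution. It is ergodic because it is a function of the i.i.d.\ sequence.

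The map $A_{i-1}$ has slope at least $1-\beta$, so $T_i$ is strictly increasing. If $\alpha\le0$, it follows that $A_i\in\cG$, and hence $T_{i+1}\in\cG$. If $\alpha>0$, let $j_i$ be the total size of the jumps of $T_i$, including those at the endpoints. Then $\E j_1=\alpha\E j_0$, so $j_i=0$ by stationarity.

(ii) Suppose $\beta\Lambda<1$ and let $L=\Lambda(1-\beta)/(1-\beta\Lambda)$, so that $\Lambda(1-\beta+\beta L)=L$. The recursion preserves the bounds $L^{-1}\le T'\le L$. For $\nu(T)=\|T''/T'\|_2$, the chain rule gives
\[
\nu\{\epsilon\circ(\alpha\odot T)\}\le L^{1/2}\nu(\epsilon)+\beta\Lambda\,\nu(T^s),\qquad \nu(T^{-1})\le L^{1/2}\nu(T).
\]
Thus the iterates started at $\id$ stay in some $\cD_M$ if $\alpha>0$, or if $\beta\Lambda L^{1/2}<1$. The latter condition holds when $\Lambda$ is near one. Since $\cD_M$ is compact, it contains the limit. \qed

\subsection{Proof of Theorem~\ref{thm:info}}

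We have
\begin{equation}\label{eq:var}
\langle\phi,\cI_d\phi\rangle_\Phi=\sup_{w\in\mathbb R^{d^2}}\bigl\{2w^\top G_d\phi-w^\top S_dw-|w|^2/d\bigr\}.
\end{equation}
Padding $w$ with zeros shows that this is nondecreasing in $d$. Suppose that it is bounded by $C_0$ for some $\phi\ne0$. Pad a given $w$, let $d\to\infty$, and optimize over its scalar multiples. This yields
\begin{equation}\label{eq:finite}
(w^\top G_d\phi)^2\le C_0\,w^\top S_dw\qquad\text{for all }d\text{ and }w.
\end{equation}
We derive a contradiction. In this proof, constants are deterministic but may depend on the model, on $\phi$, and on the interval $J$ chosen in Step 3. By Assumption~\ref{ass:reg}, the maps $A_i$, $B_i$ and $\epsilon_i$ lie in $\cD_C$.

\medskip\noindent
\emph{Step 1: a Hilbert space of admissible directions.}
Let $\psi=\phi+\beta^{-1}(1-\beta)\phi(1)\,\id$. Then $\psi(0)=0$ and $\psi(1)=\phi(1)/\beta$, so $\psi$ is not constant. From $T_1^{-1}=B_0\circ\eta_1$ and $\beta\,T_0^s\circ B_0=\id-(1-\beta)B_0$ we get
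\[
\{\phi-\phi(1)T_0^s\}\circ T_1^{-1}=\{\psi\circ B_0-\psi(1)\,\id\}\circ\eta_1 .
\]
Define
\[
U_i=\psi\circ B_i-\E(\psi\circ B_0),\qquad \ell_f(h)=\E\,Df(\eta_1)[h\circ\eta_1]\quad(h\in C[0,1]).
\]
Since $\eta_1$ and $T_0$ are independent, the entries of $G_d\phi$ are $\E\{\ell_{f_k}(U_0)f_l(T_0)\}$.

Let $\cA$ be the algebra spanned by $1,f_1,f_2,\dots$. Identify $\eta\in\cG$ with the distribution that has quantile function $\eta$. Then $\cG$ is a dense subspace of the compact space of distributions on $[0,1]$, and $\cA$ consists of the polynomials in the moments. By the Stone--Weierstrass theorem, $\cA$ is uniformly dense in the continuous functions on this compact space. In particular, it is dense in $L^2$ of the law of $T_0$. So \eqref{eq:finite} implies
\begin{equation}\label{eq:finite2}
\Bigl[\sum_k\E\{\ell_{a_k}(U_0)z_k\}\Bigr]^2\le C_0\sum_{k,l}\Cov\{a_k(\eta_1),a_l(\eta_1)\}\Cov(z_k,z_l)
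\end{equation}
for finitely many $a_k\in\cA$ and any square-integrable functions $z_k$ of $T_0$.

By the Gram--Schmidt procedure, $\cA$ has a countable linear basis made of elements $b_k$ with $\Var\{b_k(\eta_1)\}=0$ and elements $a_k$ for which the $a_k(\eta_1)$ are uncorrelated with unit variance. Apply \eqref{eq:finite2} to a single $b_k$ with $z=\ell_{b_k}(U_0)$, and then to the $a_k$ with $z_k=\ell_{a_k}(U_0)$. We obtain
\[
\ell_{b_k}(U_0)=0\ \text{ a.s.},\qquad \sum_k\E\,\ell_{a_k}(U_0)^2\le C_0 .
\]
Let $H$ be the space of all $h\in W^{2,2}$ such that $h(0)=h(1)=0$, $\ell_{b_k}(h)=0$ for every $k$, and
\[
\|h\|_H^2=\|h''\|_2^2+\sum_k\ell_{a_k}(h)^2<\infty .
\]
It is isometric to a closed subspace of $L^2\oplus\ell^2$, so it is a separable Hilbert space. Since $U_i$ is bounded in $W^{2,2}$,
\begin{equation}\label{eq:UinH}
U_i\in H\ \text{ a.s.},\qquad \E\|U_i\|_H^2<\infty .
\end{equation}
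Every $h\in H$ satisfies $\|h'\|_\infty\le\|h\|_H$ and
\begin{equation}\label{eq:score}
|\ell_f(h)|\le\|h\|_H\,[\Var\{f(\eta_1)\}]^{1/2},\qquad f\in\cA .
\end{equation}

\medskip\noindent
\emph{Step 2: flows of admissible directions change the law little.}
Let $\|h\|_H\le1$, and let $g_t$ be the flow of $h$, so that $\partial_tg_t=h\circ g_t$ and $g_0=\id$. Each $g_t$ is a $C^1$ diffeomorphism. Polynomials are dense in $C^1[0,1]$. Hence \eqref{eq:score} extends to polynomials in functionals $\int\chi(\eta(y))\,\dd y$ with $\chi\in C^1$.

For $f\in\cA$, the functional $f^t(\eta)=f(g_t\circ\eta)$ is of this form. The group property of the flow gives $\partial_t\E f^t(\eta_1)=\ell_{f^t}(h)$. Therefore
\begin{equation}\label{eq:tv}
|\E f(g_t\circ\eta_1)-\E f(\eta_1)|\le t\,\sup_{\cG}|f|,\qquad t\ge0 .
\end{equation}
By the uniform density of $\cA$, this bounds the total variation distance between the two laws. So \eqref{eq:tv} holds for all bounded Borel $f$.

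For $i=1,2$, let $B_i^{h,t}$ and $U_i^{h,t}$ be the values of $B_i$ and $U_i$ when $\eta_1$ is replaced by $g_t\circ\eta_1$, with $T_0$ and $\epsilon_2$ unchanged. Applying \eqref{eq:tv} conditionally on $(T_0,\epsilon_2)$ gives
\begin{equation}\label{eq:tvU}
|\E f(U_i^{h,t})-\E f(U_i)|\le t\qquad\text{for Borel }f:C[0,1]\to[0,1].
\end{equation}
This remains true if $h$ is a function of $T_0$. In particular, $\Prob(U_i^{h,t}\notin H)\le t$.

\medskip\noindent
\emph{Step 3: linearization of the recursion.}
Let $\lambda=\alpha$ if $\alpha>0$ and $\lambda=1+\alpha$ if $\alpha<0$. Put $\gamma_i=(1-\lambda)B_{i-1}+\lambda\epsilon_i$. Since $T_i\circ B_{i-1}=\epsilon_i$, we have $B_i\circ\gamma_i=B_{i-1}$ if $\alpha>0$ and $B_i\circ\gamma_i=\epsilon_i$ if $\alpha<0$. In both cases
\[
B_i=\id-\frac{\alpha}{1-\lambda}\,(\epsilon_i\circ\gamma_i^{-1}-\id).
\]
Replace $B_{i-1}$ by $B_{i-1}+k\in\cG$ and keep $\epsilon_i$. Given $x$, let $y$ solve $\gamma_i(y)+(1-\lambda)k(y)=\gamma_i(x)$. By Cauchy's mean value theorem, the value of $B_i$ at the point $\gamma_i(x)$ changes by
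\begin{equation}\label{eq:exact}
\frac{\alpha}{1-\lambda}\{\epsilon_i(x)-\epsilon_i(y)\}=\alpha\,k(y)\,\frac{\epsilon_i'(x^*)}{\gamma_i'(x^*)}
\end{equation}
for some $x^*$ between $x$ and $y$.

Replacing $\eta_1$ by $g_t\circ\eta_1$ has the same effect on $T_1$ as taking $k=B_0\circ g_t-B_0$. For $\|h\|_H\le1$ and $t$ below a constant $t_0\in(0,1)$, the H\"older continuity of $B_0'$ gives
\[
k(y)=tB_0'(y)h(y)+O(t^{3/2}|h(y)|).
\]
Also $|h(x)-h(y)|\le|x-y|\le Ct|h(y)|$, so $h(y)=h(x)\{1+O(t)\}$. Now use \eqref{eq:exact} and the H\"older continuity of $\epsilon_1'/\gamma_1'$ and of $\psi'$. With
\[
P_ih=\bigl(\alpha B_{i-1}'\epsilon_i'h/\gamma_i'\bigr)\circ\gamma_i^{-1},\qquad L_ih=(\psi'\circ B_i)\,P_ih,
\]
we obtain the pointwise bound
\begin{equation}\label{eq:taylor}
\bigl|t^{-1}(B_1^{h,t}-B_1)-P_1h\bigr|+\bigl|t^{-1}(U_1^{h,t}-U_1)-L_1h\bigr|\le Ct^{1/2}\,|h|\circ\gamma_1^{-1}.
\end{equation}

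We next localize to where $\psi'\neq0$. In Design I, $\psi$ is a nonzero multiple of $\id$, and we let $J=[0,1]$. In Design II, let $J$ be any nondegenerate closed interval with rational endpoints on which $\psi'$ does not vanish. Put $J_i=A_i(J)$. Then $\gamma_i(J_{i-1})=J_i$. This is trivial in Design I, and follows from $B_i\circ\gamma_i=B_{i-1}$ in Design II. Hence $L_i$ is an isomorphism from $L^2(J_{i-1})$ onto $L^2(J_i)$, and both $L_i$ and its inverse have norm at most $C$.

Let $H_i$ be the closure in $L^2(J_i)$ of the restrictions of elements of $H$. For fixed $h$ in the unit ball of $H$, Step 2 and \eqref{eq:taylor} show that $L_1h$ is within $Ct^{1/2}$ of $H_1$ with probability at least $1-t$. Letting $t\to0$ and using separability, we get $L_1H_0\subset H_1$ almost surely. The stationary ergodic sequence $\dim H_i$ is thus nondecreasing. It is therefore almost surely equal to a constant, possibly infinite.

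\medskip\noindent
\emph{Step 4: the dimension is not infinite.}
Suppose that it is. The restriction map $H\to L^2(J_i)$ is compact. Let $\omega_{i,1}\ge\omega_{i,2}\ge\cdots$ be its positive singular values, which tend to zero. Choose singular vectors $h_j\in H$, measurably in $T_0$, such that $\|h_j\|_H=1$ and the functions $h_j/\omega_{0,j}$ are orthonormal in $L^2(J_0)$. Let $u_1,u_2,\dots$ be the orthonormal basis of $H_1$ formed by the left singular vectors for $i=1$. With inner products taken in $L^2(J_1)$, define
\[
y_j=\frac{L_1h_j}{\omega_{0,j}}\in H_1,\qquad
N_j(\rho)=\sum_{k:\ \omega_{1,k}\le\rho\,\omega_{0,j}}\langle y_j,u_k\rangle^2,
\]
and
\[
X_j=\sum_k\Bigl(\frac{\omega_{0,j}}{\omega_{1,k}}\Bigr)^{1/2}\langle y_j,u_k\rangle^2=\frac12\int_0^\infty\rho^{-3/2}N_j(\rho)\,\dd\rho .
\]
We claim that $\E X_j<\infty$ and that $\E X_j\to0$.

Let $\Pi_{j,\rho}$ be the orthogonal projection in $H$ onto the right singular vectors for $i=1$ whose indices occur in $N_j(\rho)$. We always have $N_j(\rho)\le C$. When $U_1^{h_j,t}\in H$, \eqref{eq:taylor} gives
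\begin{equation}\label{eq:tail}
N_j(\rho)\le Ct+C(\rho/t)^2\bigl(\|\Pi_{j,\rho}U_1\|_H^2+\|\Pi_{j,\rho}U_1^{h_j,t}\|_H^2\bigr).
\end{equation}
We use this bound twice.

First, drop the projections. Apply \eqref{eq:tvU} to $f(u)=\min\{1,(\rho/t)^2\|u\|_H^2\}$, with $f=1$ outside $H$. By \eqref{eq:UinH}, $\E N_j(\rho)\le C(t+\rho^2/t^2)$. Taking $t=\rho^{2/3}$ when $\rho$ is small, we get
\[
\E N_j(\rho)\le C\min(1,\rho^{2/3})\qquad\text{for all $j$ and $\rho$}.
\]
The right side is integrable against $\rho^{-3/2}\dd\rho$.

Second, fix $\rho$ and $t$, and choose a compact set $\mathcal K\subset H$ with $\Prob(U_1\notin\mathcal K)\le t$. By \eqref{eq:tvU}, $\Prob(U_1^{h_j,t}\notin\mathcal K)\le2t$ for every $j$. Since $\omega_{0,j}\to0$, the projections $\Pi_{j,\rho}$ almost surely converge strongly to zero, and hence uniformly on $\mathcal K$. By \eqref{eq:tail}, $\limsup_j\E N_j(\rho)\le Ct$. As $t$ is arbitrary, $\E N_j(\rho)\to0$. The claim follows by dominated convergence.

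We now compare volumes. The Gram determinant of $y_1,\dots,y_m$ is at least $C^{-m}$, because $L_1^{-1}$ is bounded. Write $y_j=\Delta z_j$, where $\Delta u_k=\omega_{1,k}^{1/4}u_k$ and $\|z_j\|^2=\omega_{0,j}^{-1/2}X_j$. The operator $\Delta$ multiplies $m$-dimensional volumes by at most the product of its $m$ largest singular values. With Hadamard's inequality, this gives
\[
C^{-m}\le\prod_{j=1}^m\omega_{1,j}^{1/2}\,\omega_{0,j}^{-1/2}X_j .
\]
In terms of $V_i=\frac12\sum_{j\le m}\log\omega_{i,j}$, the inequality reads
\[
V_0-V_1\le m\log C+\sum_{j=1}^m\log X_j .
\]
So $(V_0-V_1)^+$ is integrable. The variables $V_0$ and $V_1$ are finite and have the same law. Truncating both to $[-R,R]$ and letting $R\to\infty$, monotone convergence gives $\E(V_0-V_1)^+=\E(V_0-V_1)^-$. Hence, by Jensen's inequality,
\[
0\le m\log C+\sum_{j=1}^m\log\E X_j\qquad\text{for every }m .
\]
This contradicts $\E X_j\to0$.

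\medskip\noindent
\emph{Step 5: the dimension is not finite.}
By Step 4, the dimension is finite for each of the countably many choices of $J$. Thus $L_iH_{i-1}=H_i$. Fix $h$ in the unit ball of $H$. By \eqref{eq:taylor}, $B_1^{h,t}-B_1=tP_1h+o(t)$ uniformly. Formula \eqref{eq:exact} with $i=2$ then gives, uniformly,
\[
U_2^{h,t}-U_2=t\,L_2(P_1h/B_1')+o(t).
\]
By Step 2 and the Borel--Cantelli lemma, the left side belongs to $H$ for all small $t$ of the form $2^{-m}$. Hence $L_2(P_1h/B_1')\in H_2=L_2H_1$, and so $P_1h/B_1'\in H_1$.

Put $Y=\psi\circ B_1$. On $J_1$ we have $P_1h/B_1'=L_1h/Y'$. As $h$ runs through a countable dense subset of the unit ball, the functions $L_1h$ span $H_1$. Almost surely, therefore, multiplication by $1/Y'$ maps the finite-dimensional space $H_1$ into itself.

Let $O=\{x:h(x)\ne0\text{ for some }h\in H\}$, a deterministic open subset of $(0,1)$. By the Cayley--Hamilton theorem, the continuous function $Y'$ takes finitely many values on $J_1\cap O$. Varying $J$, we see that $Y'$ is locally constant on $O\cap\{Y'\ne0\}$. By continuity it is constant on each component of $O$. Outside $O$ we have $U_1=0$, that is, $Y=\E Y$. So $Y$ is the linear interpolation of deterministic values across the components of $O$. It is therefore deterministic.

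Let $A_1^*$ be an independent copy of $A_1$, and let $g=A_1\circ(A_1^*)^{-1}$. Since $Y\circ A_1=\psi=Y\circ A_1^*$, we have $Y\circ g=Y$. On a component of $\{x:g(x)\ne x\}$, all orbits of $g$ converge to the same endpoint, so $Y$ is constant there. It follows that $\psi'(z)=0$ whenever $\Var\{A_1(z)\}>0$.

In Design II, $\Var\{A_1(z)\}\ge\alpha^2\,\E\,\underline v(A_0(z))>0$ for every $z\in(0,1)$. In Design I, $\psi'$ is constant, and the variance is positive for some $z$; otherwise $T_1$ and $A_0$, and hence $\epsilon_1$, would be deterministic. In both designs $\psi$ is constant, contrary to Step 1. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

In this proof, constants and stochastic orders are uniform over $\Theta$. We write $\widetilde O_p(r_n)$ for $O_p(d^Cr_n)$. Let $\bar T=(n+1)^{-1}\sum_{i=0}^nT_i$ in Design II, and $\bar T=\id$ in Design I. Then $\widetilde T_i=T_i\circ\bar T^{-1}$, so $\widetilde\alpha$ and $\widehat\phi$ do not depend on $Q_F$.

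\medskip\noindent
\emph{Step 1: the information diverges uniformly.}
Identify a point of $\Theta$ with the pair formed by $\alpha$ and the law of $(T_0,T_1)$ on the compact set $\cD_M^2$. This law must have equal marginals, and $T_1\circ(\alpha\odot T_0)^{-1}$ must be independent of $T_0$, with mean $\id$ and variance at least $\underline v$. These conditions are preserved under weak limits. Hence $\Theta$ is compact. The operators $G_d$ and $S_d$ are continuous on $\Theta$, since they are formed from expectations of continuous functions of $(\alpha,T_0,T_1)$.

Let $R_d=(I+\cI_d)^{-1}$, and define $\iota:\Phi\to L^2$ by $\iota\phi=\phi'$. The operator $\iota$ is Hilbert--Schmidt, because $|\phi'(x)|\le2\|\phi\|_\Phi$ for all $x$. Put $\kappa_d=\tr(\iota R_d\iota^*)$. This is continuous on $\Theta$ and nonincreasing in $d$.

Fix a model and $k\in\Phi$, and let $\phi_d=R_dk$. Then
\[
\|\phi_d\|_\Phi^2+\langle\phi_d,\cI_d\phi_d\rangle_\Phi=\langle k,\phi_d\rangle_\Phi\le\|k\|_\Phi^2 .
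\]
Every weak limit point $\phi$ of $\phi_d$ satisfies $\langle\phi,\cI_m\phi\rangle_\Phi\le\|k\|_\Phi^2$ for all $m$. By Theorem~\ref{thm:info}, $\phi=0$. Thus $\langle k,R_dk\rangle_\Phi\to0$, and dominated convergence gives $\kappa_d\to0$. By Dini's theorem,
\begin{equation}\label{eq:dini}
\sup_\Theta\kappa_d\to0 .
\end{equation}

\medskip\noindent
\emph{Step 2: averages and pilots.}
Let $\Xi$ map $\cD_M^2$ into a Hilbert space, with both its norm and its Lipschitz constant for the uniform metric at most $b$. Start a second chain from an independent copy $T_0^*$ of $T_0$. On $\cD_M$ we have $\|T-T^*\|_\infty\le C\|T-T^*\|_1^{1/2}$. By Proposition~\ref{pro:stat}, the expected inner product of the centered variables $\Xi(T_{-1},T_0)$ and $\Xi(T_m,T_{m+1})$ is then at most $Cb^2\beta^{m/2}$ in absolute value. Hence
\begin{equation}\label{eq:avg}
\E\Bigl\|\frac1n\sum_{i=1}^n\Xi(T_{i-1},T_i)-\E\,\Xi(T_0,T_1)\Bigr\|^2\le\frac{Cb^2}{n}.
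\end{equation}

In Design II, the variables $T_i-\id-\alpha(T_{i-1}-\id)$ are bounded martingale differences in $\Phi$. Summing them gives $\|\bar T-\id\|_\Phi=O_p(n^{-1/2})$. Since $\bar T\in\cD_M$, the same bound holds for $\bar T^{-1}-\id$. Consequently $\widetilde T_i$ and $\widetilde T_i^{-1}$ differ from $T_i$ and $T_i^{-1}$ by $O_p(n^{-1/2})$ in the uniform metric, uniformly in $i$.

For $T\in\cG$, the functions $T-\id$ and $\id-T^{-1}$ have the same sign at each point. They also have the same $L^2$ norm, because $\int(T-\id)^2\,\dd(T-\id)=0$. So they have the same inner product with their sum $T-T^{-1}$, and it is at least $\|T-\id\|_2^2$. For either sign of $\alpha$, it follows that
\[
\langle T_i-\id-\alpha(T_{i-1}-\id),\ T_{i-1}-T_{i-1}^{-1}\rangle
\]
is a bounded martingale difference. By compactness, $\inf_\Theta\E\|T_0-\id\|_2^2>0$. Applying \eqref{eq:avg} to the denominator of $\widetilde\alpha$, we conclude that $\widetilde\alpha-\alpha=O_p(n^{-1/2})$. In particular, $\tilde s=s$ and $|\widetilde\alpha|<1$ with probability tending to one. We work on this event.

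Define
\[
\phi_0=(1-\beta)\bar T^{-1}-(1-|\widetilde\alpha|)\,\id\in\Phi .
\]
Then $\|\phi_0\|_\Phi=O_p(n^{-1/2})$. At $\phi=\phi_0$, the expression in braces in \eqref{eq:eta} equals $A_{i-1}\circ\bar T^{-1}$. Therefore
\begin{equation}\label{eq:truth}
\eta_i(\phi_0)=\eta_i,\qquad \alpha=\widetilde\alpha-s\phi_0(1),\qquad (1-\alpha)Q_F=(1-\widetilde\alpha)\bar Q+\phi_0\circ\bar Q,
\end{equation}
where the last identity concerns Design II.

\medskip\noindent
\emph{Step 3: expansion of the estimator.}
For $k\le d$, $f_k(\eta)$ is a multiple integral of a product of at most $d$ values of $\eta$. On $\cG$ it is bounded by $1$, and its first two derivatives for the uniform norm are bounded by $d$ and $d^2$.

Replace the pilot quantities in $\widehat G$ and $\widehat S$ by the true ones. By Step 2 and $\|\phi'\|_\infty\le2\|\phi\|_\Phi$, this changes them by $\widetilde O_p(n^{-1/2})$ in operator norm. Now apply \eqref{eq:avg} in the Hilbert--Schmidt norm, which exceeds the operator norm by a factor of at most $d$. We find that $\widehat G-G_d$ and $\widehat S-S_d$ are $\widetilde O_p(n^{-1/2})$. The matrices $\widehat W$ and $W_d$ have norm at most $d$. The operators $\widehat R=(I+\widehat G^*\widehat W\widehat G)^{-1}$ and $R_d$ have norm at most $1$. So $\widehat W-W_d$ and $\widehat R-R_d$ are also $\widetilde O_p(n^{-1/2})$.

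Both $\eta_i(0)$ and $\eta_i(\phi_0)$ lie in the convex set $\cG$. Taylor's formula gives
\[
\Gamma_n(0)=\Gamma_n(\phi_0)-\widehat G\phi_0+\widetilde O_p(n^{-1}).
\]
Put $F_i^\circ=F(\eta_i)-\E F(\eta_1)$, so that $\Gamma_n(\phi_0)=n^{-1}\sum_iF_i^\circ\otimes(Z_i-\bar Z)$. Replacing $\bar Z$ by $\E F(T_0)$ costs $\widetilde O_p(n^{-1})$. To replace $Z_i$, use the identity
\[
\int_0^1\widetilde T_{i-1}(y)^j\,\dd y=\int_0^1T_{i-1}(x)^j\,\dd x+\int_0^1T_{i-1}(x)^j\{\bar T'(x)-1\}\,\dd x .
\]
It shows that $Z_i-F(T_{i-1})=K_{i-1}(\bar T'-1)+\widetilde O_p(n^{-1})$, uniformly in $i$. Here $K_{i-1}:L^2\to\mathbb R^d$ is a linear operator that depends only on $T_{i-1}$ and has Hilbert--Schmidt norm at most $d^{3/2}$. The martingale average $n^{-1}\sum_iF_i^\circ\otimes K_{i-1}$ is $\widetilde O_p(n^{-1/2})$, and $\|\bar T'-1\|_2=O_p(n^{-1/2})$. Thus
\[
\Gamma_n(\phi_0)=\xi_n+\widetilde O_p(n^{-1}),\qquad
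\xi_n=\frac1n\sum_{i=1}^nF_i^\circ\otimes\{F(T_{i-1})-\E F(T_0)\}.
\]
The summands of $\xi_n$ are martingale differences, so $\E\xi_n\xi_n^\top=S_d/n$. Since $\widehat R\widehat G^*\widehat W\widehat G=I-\widehat R$, these estimates combine to give, in $\Phi$,
\begin{equation}\label{eq:expansion}
\widehat\phi-\phi_0=-R_d\phi_0-R_dG_d^*W_d\,\xi_n+\widetilde O_p(n^{-1}).
\end{equation}

\medskip\noindent
\emph{Step 4: conclusion.}
We have the operator inequalities $R_d^2\le R_d$, $W_dS_dW_d\le W_d$ and $R_d\cI_dR_d\le R_d$. They imply
\[
\|\iota R_d\phi_0\|_2^2\le\kappa_d\|\phi_0\|_\Phi^2,\qquad
\E\|\iota R_dG_d^*W_d\xi_n\|_2^2\le\kappa_d/n .
\]
By \eqref{eq:dini} and $d=\lceil\log n\rceil$,
\begin{equation}\label{eq:final}
\|\widehat\phi-\phi_0\|_\infty\le\|\iota(\widehat\phi-\phi_0)\|_2=O_p\bigl(\sqrt{\kappa_d/n}\bigr)+\widetilde O_p(n^{-1})=o_p(n^{-1/2}).
\end{equation}
The theorem now follows from \eqref{eq:truth}. Finally, \eqref{eq:expansion} gives $\|\widehat\phi'\|_\infty=o_p(1)$. So $(1-|\widetilde\alpha|)\id+\widehat\phi$ is strictly increasing and $|\widetilde\alpha|-\widehat\phi(1)>0$ with probability tending to one. On that event $\widehat Q$ and all the maps $\eta_i(\widehat\phi)$ belong to $\cG$. \qed

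\subsection{Proof of Theorem~\ref{thm:rank}}

Let $V$ be the smallest space that contains $e_1$ almost surely, and let $r=\dim V\geq1$. This space is the range of the covariance operator of $e_1$. Each of its elements is thus $\E(\zeta e_1)$ for a bounded random variable $\zeta$. It is Lipschitz, because $\E|\epsilon_1(x)-\epsilon_1(y)|=|x-y|$.

Let $\mathcal S\subset\cG^2$ be the product of the supports of $\epsilon_1$ and $T_0$. By ergodicity, the pairs $(\epsilon_i,T_{i-1})$ almost surely form a dense subset of $\mathcal S$. Fix such a realization, and write $e_i(a)=T_i\circ(a\odot T_{i-1})^{-1}-\id$. We have $r_n(\alpha)\le r$. If the conclusion fails, then along a subsequence there are $a_n\ne\alpha$ with $r_n(a_n)\le r$ and $a_n\to a$.

\medskip\noindent
\emph{Case $a\ne\alpha$.}
Rank is lower semicontinuous, so all the $e_i(a)$ lie in a space $V_a$ of dimension at most $r$. Put $c_T=(\alpha\odot T)\circ(a\odot T)^{-1}$. By density, $\epsilon\circ c_T-\id\in V_a$ for all $(\epsilon,T)\in\mathcal S$. Averaging over $\epsilon$ gives $c_T-\id\in V_a$. Hence $V\circ c_T\subset V_a$, with equality by dimension.

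For two support points $T$ and $T^*$, the map $g=c_T\circ c_{T^*}^{-1}$ satisfies $V\circ g=V$ and $g-\id\in V$. Let $g^m$ be its $m$th iterate. The functions $g^{m+1}-g^m=(g-\id)\circ g^m$ belong to $V$ and all have the same uniform norm. They tend to zero pointwise, because the orbits of $g$ are monotone. As $V$ is finite-dimensional, $g=\id$. So $c_T$ does not depend on $T$.

The sign of $c_T(x)-x$ is that of $(\alpha-a)\{T(x)-x\}$. Thus the sign of $T_0(x)-x$ is deterministic. By stationarity, $\E\{T_0(x)-x\}$ equals $\alpha\E\{T_0(x)-x\}$ if $\alpha\ge0$, and $\alpha\E\{x-T_0^{-1}(x)\}$ if $\alpha<0$. In both cases the sign must be zero. Then $T_i=\id$ and $\epsilon_i=\id$, a contradiction.

\medskip\noindent
\emph{Case $a=\alpha$.}
We may assume that the $a_n$ have a common sign $s$, equal to that of $\alpha$ if $\alpha\neq0$. Put $v[T]=s(T^s-\id)\circ(\alpha\odot T)^{-1}$. This is a continuous function of $T$. It is injective, since it equals $\{\id-(\alpha\odot T)^{-1}\}/\alpha$ for $\alpha\neq0$ and $s(T^s-\id)$ for $\alpha=0$.

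The inverse of $\id+e_i(a_n)$ is $\eta_i+(a_n-\alpha)\,v[T_{i-1}]\circ\eta_i$. For continuous $\chi$ and $\epsilon\in\cG$, we have $\langle\chi,\epsilon\rangle=\int_0^1\int_{\epsilon^{-1}(y)}^1\chi(x)\,\dd x\,\dd y$. Therefore
\[
\frac{\langle\chi,\ e_i(a_n)-e_i\rangle}{a_n-\alpha}\to-\int\chi\,v[T_{i-1}]\,\dd\epsilon_i .
\]
Choose a basis $e_{i_1},\dots,e_{i_r}$ of $V$, with dual basis $\chi_1,\dots,\chi_r\in V$. For fixed $i$ and large $n$, the bound $r_n(a_n)\le r$ gives $e_i(a_n)=\sum_kc_{k,n}e_{i_k}(a_n)$. Pair this relation with the $\chi_k$ and use Cramer's rule. This shows that $(c_{k,n}-\langle\chi_k,e_i\rangle)/(a_n-\alpha)$ converges. Taking difference quotients in the relation itself, we find that the signed measure
\[
v[T]\,\dd\epsilon-\sum_{k=1}^r\langle\chi_k,\epsilon-\id\rangle\,v[T_{i_k-1}]\,\dd\epsilon_{i_k}
\]
has a density in $V$ when $(\epsilon,T)=(\epsilon_i,T_{i-1})$. By weak continuity this holds on all of $\mathcal S$.

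Subtract these measures for two distinct support points $T$ and $T^*$. With $h=v[T]-v[T^*]\ne0$, the measure $h\,\dd\epsilon$ has a density in $V$ for every $\epsilon$ in the support. Averaging over $\epsilon$ shows that $h\in V$. It follows that $f\mapsto hf'$ defines a linear map $\mathcal L:V\to V$. In particular, the elements of $V$ are $C^1$ where $h\ne0$.

Solve $\dot x=h(x)$ from a point where $h\ne0$. Since $h$ is Lipschitz and vanishes at $0$ and $1$, the solution is monotone and stays in $\{h\ne0\}$ for all $t\in\mathbb R$. Then $h(x(t))=(\exp(t\mathcal L)h)(x(0))$ is a nonzero exponential polynomial, and $\int_{\mathbb R}|h(x(t))|\,\dd t\le1$. No such exponential polynomial exists. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

The maps $\epsilon_i$ are uniformly Lipschitz. By \eqref{eq:eta} and \eqref{eq:truth},
\[
\|\widehat\epsilon_i-\epsilon_i\|_\infty\le C\|\eta_i(\widehat\phi)-\eta_i\|_\infty\le2C\|\widehat\phi-\phi_0\|_\infty .
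\]
The first two assertions follow from \eqref{eq:final}. The statistics $n^{-1/2}\sum_i\langle e_i,e_{i+k}\rangle$, $1\le k\le K$, are stable. By the martingale central limit theorem, they converge jointly to independent normal variables with variance $\E\langle e_0,e_1\rangle^2$. This variance is positive, being the squared Hilbert--Schmidt norm of the covariance operator of $e_0$. It is also the limit in probability of $n^{-1}\sum_i\langle\widehat e_i,\widehat e_{i+1}\rangle^2$. \qed

\subsection{Proof of Proposition~\ref{pro:split}}

(i) Let $e_i(x)=X_i\sin\pi x+Y_i\sin2\pi x$, where $20(X_i,Y_i)$ is uniform on $\{(2,1),(-2,1),(0,-2)\}$. Then $\E e_i=0$ and $|e_i'|\le\pi/5$. By Proposition~\ref{pro:stat}, both assumptions hold for small $\alpha>0$. As $\alpha\downarrow0$, uniformly in $x$ and in the realization,
\[
D_0=e_0+\alpha\epsilon_0'e_{-1}+O(\alpha^2),\qquad D_0\circ B_0=D_0-\alpha e_0e_0'+O(\alpha^2).
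\]
We have $\E e_{-1}=0$, $\E\epsilon_1'=1$ and $\int e_0^2e_0'=0$. So $\E\|D_0\|_2^2=\sigma_1^2+O(\alpha^2)$ and $\mu_{11}=-\sigma_1^2+O(\alpha^2)$. Since $T_1-A_0=e_1\circ(\id+\alpha D_0)$,
\[
\sigma_1^2m_1=\langle e_1,e_0\rangle+\alpha\langle e_1,\epsilon_0'e_{-1}\rangle+\alpha\langle e_1',e_0^2\rangle+O(\alpha^2).
\]
Let $\theta=\E\{\langle e_1,e_0\rangle\langle e_1',e_0^2\rangle\}$. It follows that
\[
\sigma_1^2\mu_{21}=\sigma_2^4+\alpha\theta+O(\alpha^2),\qquad \sigma_1^4\,\E m_1^2=\sigma_2^4+2\alpha\theta+O(\alpha^2).
\]
Hence $\mu_{21}+\mu_{11}\E m_1^2=-\alpha\theta/\sigma_1^2+O(\alpha^2)$, and \eqref{eq:splitvar} equals $\sigma_1^{-4}\{\sigma_2^4+2\alpha\theta+O(\alpha^2)\}$.

Direct integration gives $\langle e_1,e_0\rangle=(X_0X_1+Y_0Y_1)/2$ and $\langle e_1',e_0^2\rangle=\pi(X_1X_0Y_0-Y_1X_0^2)/2$. As $\E(X_0Y_0)=0$,
\[
\theta=\frac\pi4\,(\E X_0^2-\E Y_0^2)\,\E(X_0^2Y_0)=\frac\pi4\cdot\frac23\cdot\frac83\cdot20^{-5}>0 .
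\]

(ii) Fix $d$ and $w$. Let $\zeta_i=w^\top[F_i^\circ\otimes\{F(T_{i-1})-\E F(T_0)\}]$ and $\mu=-s\,w^\top G_d\,\id$. Taylor's formula, the ergodic theorem and \eqref{eq:lin} give
\[
\Psi_n^w(\check\alpha_{\lfloor n/2\rfloor})=\frac1{\sqrt n}\sum_{i\le n}\zeta_i+\frac{2\mu}{\sqrt n}\sum_{i\le n/2}m_i+o_p(1).
\]
By the martingale central limit theorem, the limit is normal with variance
\[
\E(\zeta_1+\mu m_1)^2+\mu^2\E m_1^2\ \ge\ \mu^2\E m_1^2 .
\]
If $\mu^2\E m_1^2\le b\,w^\top S_dw$ held for all $d$ and $w$, then \eqref{eq:var} would be bounded at $\phi=\id$. This contradicts Theorem~\ref{thm:info}. \qed

\end{document}
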